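# The Price of Monotone Likelihood Ratios in Delegated Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of simple contracts for outsourced learning rests on the *monotone likelihood ratio property* (MLRP): a higher validation score is evidence of a larger training set. This property is usually assumed. We ask whether a learning algorithm can guarantee it on every data distribution, and at what cost. For a class of VC dimension $d$ and a validation set of size $m$, we construct a learner with randomized predictions that satisfies MLRP exactly and reaches excess error $\varepsilon$ with $\tilde O(d/\varepsilon^2+m/\varepsilon)$ samples. This is optimal up to a logarithm. For this learner, a threshold contract with at most one partial payment is always budget-optimal. With ordinary classifiers and large validation sets, the price is quadratic. Proper learning of a finite class $\mathcal H$ under MLRP takes $\Theta(\log^2|\mathcal H|/\varepsilon^2)$ samples in the worst case. If MLRP is required for all $m$, every class needs $\tilde\Omega(d^2/\varepsilon^2)$ samples, even for improper learners.

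## 1 Introduction

A client who pays a provider to train a classifier cannot see how much data the provider collected. She can only test the classifier and pay according to its score. Saig, Talgam-Cohen and Rosenfeld [1] modeled this as contract design under a budget. They showed that a threshold contract, which pays in full above a cutoff and nothing below it, is optimal when the learning curve satisfies MLRP and a concavity condition.

MLRP concerns the whole distribution of the score. It holds if each sample size yields one deterministic accuracy that grows with the sample size. But training is random, and the score is a mixture of binomials. The case for MLRP in [1] is therefore partly empirical: it held in about 93% of the instances examined, with ten validation points. For *expected* accuracy there is a theorem instead, since every learner can be made monotone at little cost [2].

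We ask whether MLRP can be put on the same footing. The learner does not know the distribution, so it must satisfy MLRP on all distributions and between all pairs of sample sizes. We find two different prices.

The first is additive. If the validation size $m$ is known and predictions may be randomized, MLRP adds $O(m/n)$ to the excess error at sample size $n$, apart from a logarithmic factor in the usual term. For classes such as halfspaces this addition is necessary. MLRP is thus essentially free for $m\lesssim\sqrt{dn}$, and costly beyond that point. In particular, simple contracts can be made optimal without any assumption on the data.

The second price is quadratic. When the learner must output a member of a finite class, as in [1], and the validation set is large, the optimal worst-case rate changes from $\sqrt{\log|\mathcal H|/n}$ to $\log|\mathcal H|/\sqrt n$. A similar lower bound holds for every class and for improper learners. As a consequence, for large $d$, *every* learner with deterministic predictions and near-optimal sample complexity violates MLRP for some distribution and validation size. This includes empirical risk minimization (ERM).

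### 1.1 Related work

MLRP is a classical condition in testing [3] and in contract theory [4, 5]. Its use in deriving threshold-shaped payments goes back at least to Innes [6], and our Corollary 1 applies that standard argument. Work on delegating machine learning assumes MLRP to obtain simple contracts [1, 7], or posits a parametric learning curve [8]. We treat the outcome distributions as objects to be designed.

The closest work is on monotone learning. Devroye, Györfi and Lugosi [9] asked for a consistent rule whose expected error never increases, and Pestov [10] constructed one. Bousquet et al. [2] gave a general transformation with near-optimal rates. Our first construction borrows two of their devices: testing the sign of a classifier on fresh data, and adding noise that is gradually withdrawn. Their guarantee is MLRP for $m=1$. To our knowledge, no distribution-free sample complexity bounds have been published for larger $m$.

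Our second construction is a Bernoulli factory [11]. Dughmi et al. [12] sample exactly from exponential weights on unknown means by querying one alternative at a time, at a cost polynomial in the number of alternatives. In learning, one example evaluates all hypotheses, with arbitrary correlations, and our sample cost does not depend on their number. The proof of Theorem 2 is modeled on lower bounds for pure differential privacy, which also force a data-independent distribution to cover all targets [13, 14].

## 2 Problem Setup

Examples $(x,y)\in\mathcal X\times\{\pm1\}$ are drawn from an unknown distribution $D$. A *predictor* $h:\mathcal X\to[-1,1]$ predicts $+1$ with probability $(1+h(x))/2$, independently on each use. It is *deterministic* if it takes values in $\{\pm1\}$. Its *advantage* is $\gamma(h)=\mathbb E[y\,h(x)]$, and its accuracy is $\alpha(h)=(1+\gamma(h))/2$.

**Learners.** A learner is a randomized map from finite samples to predictors. Its output on $n\ge0$ examples is $h_n$. Given a class $\mathcal H$ of deterministic predictors, its regret is
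$$\mathrm{reg}(n)=\sup_D\Big(\sup_{h\in\mathcal H}\alpha(h)-\mathbb E\,\alpha(h_n)\Big).$$
The learner is *proper* if it always outputs a member of $\mathcal H$. We write $d\ge1$ for the VC dimension of $\mathcal H$, and adopt the usual measurability conventions. Throughout, $0<\varepsilon\le1/100$, and $c,C$ are positive absolute constants. Without constraints, regret $\varepsilon$ takes $\Theta(d/\varepsilon^2)$ samples [9, 15].

**Delegation.** As in [1], the learner is fixed. An agent privately chooses $n$ from a finite set, at a cost increasing in $n$. The principal observes the number $j$ of correct predictions on $m$ fresh examples, which has distribution
$$f_n(j)=\mathbb E\Big[\tbinom mj\alpha(h_n)^j\big(1-\alpha(h_n)\big)^{m-j}\Big].$$
A contract pays $t(j)\in[0,B]$. The agent maximizes expected pay minus cost, breaking ties in the principal's favor. A contract is *budget-optimal* if it maximizes the resulting expected accuracy.

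**Definition 1 (MLRP learner).** A learner is *$m$-MLRP* if, for every $D$, all $0\le n<n'$ and all $j<j'$,
$$f_n(j')\,f_{n'}(j)\le f_n(j)\,f_{n'}(j').$$

The action $n=0$ is the agent's option of doing no work, which is also available in [1].

## 3 Learning under MLRP

### 3.1 The problem

**Why improvement is not enough.** Suppose a learner has accuracy $0.5$, $0.7$ or $0.9$, each with probability $1/3$. Suppose more data turns every $0.7$ into $0.9$ and changes nothing else. No run gets worse. Yet for large $m$, the likelihood ratios at the three scores approach $1,0,2$, so MLRP fails. Extreme scores also magnify training events of probability $e^{-\Theta(m)}$, which ordinary learning guarantees ignore.

Table 1 summarizes our results.

| Output | MLRP required for | Class | Samples for regret $\varepsilon$ |
|---|---|---|---|
| Randomized | a given $m$ | any with Littlestone dimension $\ge\varepsilon m$ | $\tilde\Theta(d/\varepsilon^2+m/\varepsilon)$ (T1, T2) |
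| Proper | a given $m\ge\ln^2q/\varepsilon^2$, or all $m$ | worst case of size $q$ | $\Theta(\ln^2q/\varepsilon^2)$ (T3, T4) |
| Deterministic | all $m$ | any of size $2^{\tilde O(d)}$ | $\tilde\Theta(d^2/\varepsilon^2)$ (T3, T5) |

*Table 1: Sample complexity under MLRP.*

### 3.2 A known validation size: The additive price

**Theorem 1 (Additive upper bound).** *For every class of VC dimension $d$ and every $m$, there is an $m$-MLRP learner with*
$$\mathrm{reg}(n)\le C\Big(\sqrt{\frac{d\ln n}{n}}+\frac mn\Big)\qquad\text{for all }n\ge2.$$
*It reaches regret $\varepsilon$ with $C\big(d\ln(1/\varepsilon)/\varepsilon^2+m/\varepsilon\big)$ samples. Its outputs are scalar multiples of members of $\mathcal H$.*

The proof is in Appendix A.2. The learner works in stages. At each stage it runs ERM and deliberately gives up a small amount of advantage. When the class predicts well, the next stage recovers enough of this amount to be better even after conditioning on any validation score. When the class barely beats a coin, there is nothing to recover. Progress then comes from a slowly growing mixture of weak predictors.

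**Corollary 1 (Simple contracts without assumptions).** *For this learner, and for every distribution, action set, cost function and budget, some budget-optimal contract pays $0$ below a score $j_0$, pays $B$ above $j_0$, and pays an amount in $[0,B]$ at $j_0$.*

No concavity is needed. In expectation, such a contract is a lottery between two adjacent threshold contracts.

The term $m/\varepsilon$ is necessary. Let $L\le\infty$ be the Littlestone dimension of $\mathcal H$: the largest depth of a complete binary tree of points in which the labels along every path are realized by some $h\in\mathcal H$. It is infinite for thresholds on $\mathbb R$ and for halfspaces.

**Theorem 2 (Additive lower bound).** *Every $m$-MLRP learner with $\mathrm{reg}(n)\le\varepsilon$ satisfies*
$$n\ge c\Big(\frac d{\varepsilon^2}+\min\Big\{\frac m\varepsilon,\frac L{\varepsilon^2}\Big\}\Big).$$

The proof is in Appendix A.3.

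### 3.3 All validation sizes: Exact sampling

Fix a distribution $\pi$ over deterministic predictors. The laws
$$G_s(dh)\propto(1+\alpha(h))^s\,\pi(dh)$$
have monotone likelihood ratios as $s$ grows. They depend on the unknown population accuracy, however, and an approximate sample need not preserve MLRP. We can nevertheless sample from them exactly.

**Lemma 1 (Exact sampling).** *For every $\pi$ and all integers $s\ge1$ and $N\ge2s^2$, there is an algorithm using $N$ examples with the following guarantee for every $D$. It reports failure with probability at most $5s^2/(4N)$. Conditioned on not failing, its output has law exactly $G_s$.*

The algorithm estimates the weights on $s$ examples and the normalizer on the rest. It then averages over all such splits, which keeps the total probability below one.

**Theorem 3 (Quadratic upper bound).** *For every $\pi$ there is one learner that is $m$-MLRP for all $m$ and satisfies, for all $D$, $a\in[0,1]$ and $n\ge1$,*
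$$\mathbb E\,\alpha(h_n)\ge a-\frac{24}{\sqrt n}\Big(1+\ln\frac1{\pi\{h:\alpha(h)\ge a\}}\Big).$$
*For $\pi$ uniform on a finite class, it is proper and has $\mathrm{reg}(n)\le24(1+\ln|\mathcal H|)/\sqrt n$.*

Both proofs are in Appendix A.4. Corollary 1 applies to this learner as well.

### 3.4 Ordinary classifiers: The quadratic price

Let $\mathcal H_q$ consist of the $q\ge2$ coordinate functions on $\{\pm1\}^q$.

**Theorem 4 (Proper learners).** *Every proper $m$-MLRP learner for $\mathcal H_q$ with $\mathrm{reg}(n)\le\varepsilon$ satisfies*
$$n\ge c\min\Big\{m,\ \frac{\ln^2q}{\varepsilon^2}\Big\}.$$

Theorem 3 is therefore optimal up to a constant once $m\ge\ln^2q/\varepsilon^2$.

The proof (Appendix A.5) arranges hypotheses in two ladders. Each rung is slightly less accurate, and much more populous, than the one above it. A change in $D$ too small to detect moves one ladder past a rung of the other. MLRP then forces the learner to favor the populous rung, which pushes most of its probability down to inaccurate hypotheses.

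The obstruction is not specific to this class or to proper learning.

**Theorem 5 (Every class).** *Let $\mathcal H$ have VC dimension $d\ge2$. If a learner outputs deterministic predictors, is $m$-MLRP for all $m$, and has $\mathrm{reg}(n)\le\varepsilon$, then*
$$n\ge\frac{c\,d^2}{\varepsilon^2\ln^6d}.$$

An improper learner chooses its own hypotheses, so we cannot build the ladders by hand. The proof (Appendix A.6) uses Gaussian label biases to give an accurate hypothesis many close competitors. A random marginal with masses at all scales then lets an undetectable perturbation lift these competitors above it.

## 4 Discussion

MLRP can be guaranteed by the design of the learner. With a moderate validation set, it is enough to post-process ERM and add a little prediction noise. With deterministic predictions and unrestricted validation, MLRP is incompatible with the usual statistical rates.

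The results have limits. The lower bounds are worst-case over distributions and use the comparison with the action $n=0$. They do not contradict the prevalence of MLRP on benchmarks with small $m$. Theorem 5 does not cover randomized predictions. For proper learners with $m\ll\ln^2q/\varepsilon^2$, a gap remains between Theorems 3 and 4. Finally, Lemma 1 is efficient in samples, but we make no claim about its running time.

## Appendix A: Deferred proofs

Notation introduced in a subsection is local to it.

### A.1 Basic facts and simple contracts

If every score in a set $I$ is below every score in $I'$, summing Definition 1 gives
$$f_n(I')f_{n'}(I)\le f_n(I)f_{n'}(I')\qquad(n<n').\tag{1}$$
In particular, the expectation of any nondecreasing function of the score is nondecreasing in $n$.

Let $\chi^2=\chi^2(D\|D')$. For any event $E$ determined by $h_n$, the Cauchy–Schwarz and Pinsker inequalities give
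$$\mathbb P_D(E)^2\le e^{n\chi^2}\mathbb P_{D'}(E),\qquad|\mathbb P_D(E)-\mathbb P_{D'}(E)|\le\sqrt{n\chi^2/2}.\tag{2}$$
For two random signs with means $\theta$ and $-\theta$, where $0\le\theta\le1/2$, we have $\chi^2=4\theta^2/(1-\theta^2)\le6\theta^2$.

*Proof of Corollary 1.* For both of our learners, all the $f_n$ have the same support. Let a contract $t$ induce $n^*$. By continuity, some $t'$ of the stated form has the same expected pay under $f_{n^*}$.

The difference $t'-t$ is nonpositive up to some score and nonnegative afterwards. For $n<n^*$, the ratio $r=f_n/f_{n^*}$ is nonincreasing on the support. Choose a constant $r_0$ separating its values on the two sides of the sign change. Then
$$\sum_j(t'-t)f_n=\sum_j(t'-t)(r-r_0)f_{n^*}\le0.$$
So under $t'$, no smaller action beats $n^*$. Some best response is at least $n^*$, and by (1) its expected accuracy is at least that of $n^*$. ∎

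### A.2 Proof of Theorem 1

**Tilted means.** For $0\le j<m$, let $w_j(x)=(1+x)^j(1-x)^{m-1-j}$. For a finite measure $\nu$ on $(-1,1)$, define
$$W_j(\nu)=\int w_j\,d\nu,\qquad A_j(\nu)=\int x\,w_j\,d\nu,\qquad M_j(\nu)=\frac{A_j(\nu)}{W_j(\nu)}.$$
If $\nu$ is the law of $\gamma(h_n)$, then
$$\frac{f_n(j+1)}{f_n(j)}=\frac{m-j}{j+1}\cdot\frac{1+M_j(\nu)}{1-M_j(\nu)}.$$
It therefore suffices to make every $M_j$ nondecreasing in $n$. Since $w_{j+1}/w_j$ is increasing, $M_0\le\dots\le M_{m-1}$. The tilted mean of a sum of measures is the $W_j$-weighted average of their tilted means. We omit $j$ when it is arbitrary.

**The learner.** Let $\gamma^*=\sup_{h\in\mathcal H}|\gamma(h)|$. For a sufficiently large absolute constant $K$ and $k\ge1$, set
$$\theta_k=8^{-k},\qquad N_k=\Big\lceil K\Big(\frac{dk}{\theta_k^2}+\frac m{\theta_k}\Big)\Big\rceil,\qquad\Lambda_k=N_k\theta_k^2,\qquad s=\frac1{100m}.$$
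Let $g_k$ denote ERM over $\mathcal H\cup-\mathcal H$ on $N_k$ examples. Every step below uses fresh data.

- *Probe $i$.* Compute $g_i$, draw one example $(x,y)$, and output $s\,y\,g_i(x)\cdot g_i$.
- *Fallback $k$.* Run probe $i$ with probability $\omega_{ik}=2^{-i}(1-2^{-k})$, for $1\le i\le k$. With the remaining probability output $0$.
- *Stage $k$.* Compute $g_k$, and its empirical advantage $\hat\gamma$ on $N_k$ further examples. If $|\hat\gamma|\ge2\theta_k$, *accept* and output $\operatorname{sign}(\hat\gamma)(1-\theta_k/|\hat\gamma|)\,g_k$. Otherwise run fallback $k$.

On $n$ examples, run the largest stage with $3N_k+1\le n$. If there is none, output $0$ and call this stage $0$.

Let $\nu_k$ and $\beta_k$ be the laws of the advantage under stage $k$ and fallback $k$. We must show $M(\nu_{k-1})\le M(\nu_k)$ for all $k\ge1$.

Put $\delta_k=5e^{-\Lambda_k/4}$. Since $m\le N_k=64^k\Lambda_k$ and $\Lambda_k\ge Kk$, for large $K$ we have
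$$1000\,m\,2^kN_k\delta_k\le2^{-k-4}\quad\text{for all }k\ge1.\tag{3}$$

#### Weak signal: $\gamma^*<4\theta_k$

**Claim 1.** *Condition on the ERM output $g$, and let $v=|\gamma(g)|$. The tilted mean of a probe lies in $[0.99sv^2,1.01sv^2]$. The tilted mean of the accepted part of stage $i$ lies in $[v^2/2,\,2N_iv^2]$.*

*Proof.* Assume $v>0$, and note that $v<1/2$. Consider a measure on $\{x,-x\}$ with $0<x\le v$ and odds $((1+v)/(1-v))^\ell$ in favor of $x$. Its tilted mean is
$$x\tanh\Big(\ell\operatorname{artanh}v+\tfrac12\ln\frac{w(x)}{w(-x)}\Big),$$
and
$$\Big|\tfrac12\ln\frac{w(x)}{w(-x)}\Big|\le m\operatorname{artanh}x\le\frac{mx}v\operatorname{artanh}v.$$
A probe has this form with $\ell=1$ and $x=sv$. Conditioned also on $|\hat\gamma|$, an accepted output has this form with $x\in[v/2,v]$ and $\ell=N_i|\hat\gamma|\in[m+1,N_i]$. Both bounds follow from concavity of $\tanh$ on $[0,\infty)$. ∎

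Write $V_i=\mathbb E\,\gamma(g_i)^2$ and $b_i=M(\beta_i)$.

**Claim 2.** *We have $2^{-i}sV_i/5\le b_i\le\gamma^{*2}/32$. For $i\ge2$, we have $b_i\ge(1+2^{-i-1})b_{i-1}$.*

*Proof.* We have $w(0)=1$, and $w\in[0.98,1.02]$ on $[-s,s]$. The first statement follows from Claim 1 and $\omega_{ii}\ge2^{-i-1}$.

From $\beta_{i-1}$ to $\beta_i$, each existing probe weight grows by a factor of at least $1+2^{-i}$. Every probe contributes nonnegatively to $A$, so $A$ grows by at least this factor. The total probe weight grows by at most $2\cdot2^{-i}$, so $W$ grows by a factor of at most $1+2^{-i}/20$. The ratio of these factors is at least $1+2^{-i-1}$. ∎

*Lower bound at stage $k$.* Write $\nu_k=\sigma'+\sigma''+p\beta_k$. Here $p$ is the rejection probability, and $\sigma',\sigma''$ are the accepted parts with $v\ge\theta_k$ and $v<\theta_k$. By Claims 1 and 2,
$$A(\sigma')\ge\tfrac12\theta_k^2\,W(\sigma')\ge b_kW(\sigma'),\qquad A(\sigma'')\ge0.$$
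When $v<\theta_k$, Hoeffding's inequality bounds the acceptance probability by $2e^{-\Lambda_k/2}\le1/2$. Hence $\sigma''$ has mass at most $4pe^{-\Lambda_k/2}$. On its support, $w\le e^{m\theta_k}\le e^{\Lambda_k/4}$. Thus $W(\sigma'')\le\delta_kW(p\beta_k)$, and
$$M(\nu_k)\ge\frac{b_k}{1+\delta_k}\ge\frac{b_k}{1+2^{-k-4}}.\tag{4}$$
This settles $k=1$, because $M(\nu_0)=0$.

*Upper bound at stage $i=k-1\ge1$.* Now $v<\theta_i$ always. By the same estimates and Claim 1, the accepted part contributes at most $4N_iV_ie^{-\Lambda_i/4}$ to $A$. The rejected part contributes at least $0.49$ to $W$. Using Claim 2 and (3),
$$M(\nu_i)\le b_i+2N_i\delta_iV_i\le b_i\big(1+1000\,m\,2^iN_i\delta_i\big)\le b_{k-1}(1+2^{-k-3}).$$
Since $(1+2^{-k-3})(1+2^{-k-4})\le1+2^{-k-1}$, Claim 2 and (4) give $M(\nu_{k-1})\le M(\nu_k)$.

#### Strong signal: $\gamma^*\ge4\theta_k$

Write $\theta=\theta_k$ and $a=\gamma^*-2\theta$. Because $M_j$ is nondecreasing in $j$, the next two claims suffice.

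**Claim 3.** $M_{m-1}(\nu_{k-1})\le a$.

*Proof.* This is clear for $k=1$. Otherwise let $X$ be the advantage at stage $k-1$, and let $t=\max\{\gamma^*,8\theta\}$. Let $E$ be the event $|\hat\gamma-\gamma(g_{k-1})|<t$.

If $\gamma^*\le8\theta$, the stage rejects on $E$. If $\gamma^*>8\theta$, then $|\hat\gamma|<2\gamma^*$ on $E$, so an accepted output has $X\le\gamma^*-4\theta$. A fallback has $X\le\gamma^*/4\le\gamma^*-3\theta$. Thus $X\le a-\theta$ on $E$.

By Hoeffding's inequality, $\mathbb P(E^c)\le2e^{-N_{k-1}t^2/2}$. We always have
$$(X-a)(1+X)^{m-1}\le2\theta e^{mt}\le2\theta e^{N_{k-1}t^2/4}.$$
Also $\mathbb P(X\ge0)\ge1/2$, since every estimated sign is at least as likely to be right as wrong. Therefore
$$\mathbb E\big[(X-a)(1+X)^{m-1}\big]\le-\theta\big(\tfrac12-2e^{-\Lambda_{k-1}/2}\big)+4\theta e^{-\Lambda_{k-1}/4}<0.\qquad∎$$

**Claim 4.** $M_0(\nu_k)\ge a$.

*Proof.* Let $X$ be the advantage at stage $k$. Write $N=N_k$, $g=g_k$ and $\tau=1-a\in[2\theta,1]$.

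We use the relative Vapnik–Chervonenkis bound [15, Section 5.1] with Sauer's lemma. It states that, with probability at least $1-e^{-u}$,
$$\gamma^*-\gamma(g)\le C\big(\sqrt{(1-\gamma^*)\zeta}+\zeta\big),\qquad\zeta=\frac{d\ln(eN/d)+u}N.$$
For $t\in[\theta/4,2]$, take $\zeta=c_0t^2/(\tau+t)$, with $c_0$ small enough that the right side is at most $t$. Then $N\zeta\ge c_0\Lambda_k/48$. This exceeds $2d\ln(eN/d)$ for large $K$, since $N=64^k\Lambda_k$ and $\Lambda_k/d\ge Kk$. Hence
$$\mathbb P\big(\gamma(g)<\gamma^*-t\big)\le e^{-cNt^2/(\tau+t)}.\tag{5}$$

We deduce that, for all $t\ge\theta/4$,
$$\mathbb P\big(X<\gamma^*-\tfrac54\theta-t\big)\le2e^{-cNt^2/(\tau+t)}.\tag{6}$$
Since $X\ge-\gamma^*$, we may assume $t\le2\gamma^*$. Let $t'=\min\{t,\gamma^*/4\}$, so that $t'\ge\max\{t/8,\theta/4\}$. If $\gamma(g)\ge\gamma^*-t'$ and $\hat\gamma\ge\frac45\gamma(g)$, the stage accepts and $X\ge\gamma(g)-\frac54\theta$. The first condition is controlled by (5). Given the first, the second fails with probability at most $e^{-cN\gamma^{*2}}$. Finally $t^2/(\tau+t)\le8\gamma^{*2}$, as one checks separately for $\gamma^*\le1/2$ and $\gamma^*>1/2$. This proves (6).

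For $t\ge\theta/4$ we have $t/(\tau+t)\ge\theta/(5\tau)$. Put $\lambda=cN\theta/(5\tau)$ and $Y=a-X$. Then (6) gives
$$\mathbb P(Y>y)\le2e^{-\lambda(y+3\theta/4)}\qquad(y\ge-\theta/2).$$
For large $K$, we have $\lambda\ge12m/\tau$ and $\lambda\theta\ge32$. In particular, $\mathbb P(Y\le-\theta/2)\ge1/2$.

Let $U=w_0(X)/w_0(a)=(1+Y/\tau)^{m-1}$. For $Y>0$ we have $U\le e^{\lambda Y/2}$. For $Y\le0$, use $X-a\le2\theta$ and $1-X\ge\max\{1-\gamma^*,\theta\}\ge\tau/3$ to get $U\ge e^{-6m\theta/\tau}\ge e^{-\lambda\theta/2}$. Integrating the tail bound,
$$\mathbb E[YU]\le-\frac\theta4e^{-\lambda\theta/2}+\frac8\lambda e^{-3\lambda\theta/4}\le0.\qquad∎$$

#### Regret

Since $w_0$ is nonincreasing, the mean of $\nu_k$ is at least $M_0(\nu_k)$. By (4) and Claim 4, this is at least $\gamma^*-4\theta_k$ in both regimes. So stage $k$ has regret at most $2\theta_k$, which also holds for $k=0$ with $\theta_0=1$. The sample bound follows.

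If stage $k$ is used on $n\ge2$ examples, then $k+1\le C\ln n$ and
$$n\le3N_{k+1}\le C\big(d(k+1)/\theta_k^2+m/\theta_k\big).$$
Solving for $\theta_k$ gives the stated rate. ∎

### A.3 Proof of Theorem 2

We may take $L$ finite, since otherwise we can use a tree of any depth. Follow a uniformly random path $(x_1,y_1),\dots,(x_L,y_L)$ in the tree, and define $\rho(h)=\frac1L\sum_iy_ih(x_i)$. For fixed $h$, the summands are martingale differences bounded by one. Hence $\mathbb E_{\rm path}\,e^{t\rho(h)}\le e^{t^2/(2L)}$.

Let $\theta=8\varepsilon$. Under $D^\pm$, draw $i$ uniformly and give $x_i$ a label with mean $\pm\theta y_i$.

Under $D^+$, the excess error of $h$ is $\theta(1-\rho(h))/2$. By Markov's inequality, $\rho(h_n)\ge1/2$ with probability at least $1/2$. By (2), the same event has probability at least $\frac14e^{-6n\theta^2}$ under $D^-$.

Under $D^-$, the error rate of $h$ is $(1+\theta\rho(h))/2$. For $\ell\le m$, the probability that the first $\ell$ validation predictions are all wrong is the expectation of a nonincreasing function of the score. Comparing sample sizes $n$ and $0$ gives
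$$\tfrac14e^{-6n\theta^2}(1+\theta/2)^\ell\le\mathbb E\big(1+\theta\rho(h_0)\big)^\ell.$$
The predictor $h_0$ is independent of the path, so the right side averages to at most $e^{\ell^2\theta^2/(2L)}$.

Take $\ell=\min\{m,\lfloor L/(3\theta)\rfloor\}$ and use $\ln(1+\theta/2)\ge\theta/3$. We obtain $6n\theta^2+\ln4\ge\ell\theta/6$. Thus
$$n+C/\varepsilon^2\ge c\min\{m/\varepsilon,L/\varepsilon^2\}.$$
Combining this with the unconstrained bound $n\ge cd/\varepsilon^2$ proves the theorem. ∎

### A.4 Exact sampling

*Proof of Lemma 1.* Let $S$ be the sample, and let $r_i(h)\in\{0,1\}$ indicate that $h$ is correct on example $i$. For a subsample $S'$, write $\hat\alpha_{S'}$ for empirical accuracy, and set
$$Z(S')=\int(1+\hat\alpha_{S'}(h))^s\,\pi(dh).$$
Let $\kappa=1-s^2/N$, and let $T$ be a uniformly random set of $s$ indices. Define the measure
$$Q_S(dh)=\kappa\;\mathbb E_T\left[\frac{\prod_{i\in T}(1+r_i(h))}{Z(S\setminus T)}\right]\pi(dh).$$
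The algorithm outputs $h$ according to $Q_S$, and fails with the remaining probability.

*The total mass is at most one.* We have $\hat\alpha_{S\setminus T}\ge\hat\alpha_S-s/N$. Hence $Z(S\setminus T)\ge(1-s/N)^sZ(S)\ge\kappa Z(S)$. Maclaurin's inequality gives
$$\mathbb E_T\prod_{i\in T}(1+r_i(h))\le(1+\hat\alpha_S(h))^s.$$
Together these bound the mass of $Q_S$ by one, for every $S$.

*The law is exact.* For fixed $T$, the numerator and denominator are independent. So, with $S'\sim D^{N-s}$,
$$\mathbb E_S\,Q_S(dh)=\kappa\,\mathbb E[1/Z(S')]\,(1+\alpha(h))^s\,\pi(dh),$$
which is proportional to $G_s$.

*Failure is rare.* Let $Z=\int(1+\alpha)^s\,d\pi$. We have $(1+\hat\alpha)^s\le(1+\alpha)^se^{s(\hat\alpha-\alpha)/(1+\alpha)}$. Hoeffding's lemma and $N-s\ge N/2$ then give $\mathbb EZ(S')\le Ze^{s^2/(4N)}$. By Jensen's inequality, the success probability is
$$\kappa Z\,\mathbb E[1/Z(S')]\ge\kappa e^{-s^2/(4N)}\ge1-\frac{5s^2}{4N}.\qquad∎$$

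*Proof of Theorem 3.* Stage $0$ draws from $\pi=G_0$. Stage $k\ge1$ runs Lemma 1 with $s=2^k$ and $N=10\cdot4^k$. On failure, which has probability at most $1/8$, it runs stage $k-1$ on fresh data. The learner uses the largest stage with $14\cdot4^k\le n$, or stage $0$ if there is none.

The output laws satisfy $P_k=p_kG_{2^k}+(1-p_k)P_{k-1}$, where $p_k$ is the success probability. The density of $P_{k-1}$ with respect to $\pi$ is a nonnegative combination of powers $(1+\alpha)^s$ with $s<2^k$. Hence $dP_k/dP_{k-1}=\phi(\alpha)$ for a positive increasing function $\phi$.

For any $m$, the likelihood ratio at score $j$ is the posterior mean of $\phi(\alpha)$ given $j$ under $P_{k-1}$. Binomial likelihood ratios are monotone, so this posterior increases stochastically with $j$. This proves MLRP.

Let $\Delta=\ln(1/\pi\{\alpha\ge a\})$. With $Z$ as above,
$$s\,\mathbb E_{G_s}\ln(1+\alpha)=\mathrm{KL}(G_s\|\pi)+\ln Z\ge s\ln(1+a)-\Delta.$$
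Jensen's inequality gives $\mathbb E_{G_s}\alpha\ge a-2\Delta/s$. So $e_k=(a-\mathbb E_{P_k}\alpha)^+$ satisfies $e_0\le1$ and $e_k\le2\Delta2^{-k}+e_{k-1}/8$. By induction, $e_k\le(3\Delta+1)2^{-k}$. Finally $n<56\cdot4^k$, so $2^{-k}\le8/\sqrt n$. ∎

### A.5 Proof of Theorem 4

For $\mathcal H_q$, the set of hypotheses that are correct on a random example can be given any distribution. We describe $D$ in those terms.

Let $\pi$ be the law of $h_0$. Put $a=2\varepsilon$ and $R=\lfloor c_1\min\{a\sqrt m,\ln q\}\rfloor$, where $c_1$ is a small absolute constant. If $R=0$, the theorem follows from the unconstrained bound $n\ge c/\varepsilon^2$. Otherwise it suffices to rule out $na^2\le R^2/400$, so assume this inequality.

**Step 1: Many hypotheses have similar weight under $\pi$.** Fix $h\in\mathcal H_q$. Under $D^\pm$, with probability $1/2\pm a$ only $h$ is correct. Otherwise exactly the other hypotheses are correct.

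Under $D^+$, the learner outputs $h$ with probability at least $1/2$. By (2), it does so under $D^-$ with probability at least $\frac14e^{-24na^2}$. Under $D^-$, the inequality $f_n(0)\le f_0(0)$ gives
$$\tfrac14e^{-24na^2}\le\pi(h)+\Big(\frac{1-2a}{1+2a}\Big)^m\le\pi(h)+e^{-4am}.$$
Since $am\ge R^2/c_1^2\ge6na^2+1$, we get $\pi(h)\ge\frac18e^{-24na^2}$.

The weights therefore occupy at most $5R^2$ dyadic ranges. Some range $[p,2p]$ contains the weights of at least $q/(5R^2)\ge4\cdot64^R$ hypotheses.

**Step 2: Two ladders.** From these hypotheses choose disjoint groups $A_\ell,B_\ell$ of size $64^\ell$, for $0\le\ell\le R$. Let $\eta=a/R$.

For $u\in\{0,\pm3\eta/4\}$, define $D_u$ as follows. Draw a sign $b$ with mean $4u$. Given $b$, each member of $A_\ell$ is independently correct with probability $\frac12-\ell\eta+\frac b4$, and each member of $B_\ell$ with probability $\frac12-\ell\eta-\frac b4$. All other hypotheses are always wrong.

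The groups have accuracies $\frac12-\ell\eta+u$ and $\frac12-\ell\eta-u$. Only the sign $b$ depends on $u$, so $\chi^2(D_u\|D_0)\le9\eta^2$. By (2), output probabilities under $D_u$ and $D_0$ differ by at most $3\eta\sqrt{n/2}<0.11$.

**Step 3: Applying MLRP.** Take $u=-3\eta/4$. The group accuracies are then distinct points of a grid with spacing $\eta/2$, and $B_{\ell+1}$ lies one step above $A_\ell$.

For a group $G$, let $I(G)$ contain the scores $j$ for which $j/m$ is at distance less than $\eta/4$ from the accuracy of $G$. These windows are disjoint. We have $m\eta^2\ge1/c_1^2$. By Hoeffding's inequality, a hypothesis scores in its own window with probability at least $0.9$. It scores in a given window $k$ steps away with probability at most $e^{-mk^2\eta^2/8}$.

A group $k$ steps from $A_\ell$ has size at most $64^{\ell+k+1}$. So for small $c_1$ and $\ell<R$,
$$f_0(I(A_\ell))\le2p\,64^\ell\Big(1+2\sum_{k\ge1}64^{k+1}e^{-mk^2\eta^2/8}\Big)\le3p\,64^\ell,$$
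whereas $f_0(I(B_{\ell+1}))\ge0.9p\,64^{\ell+1}$. By (1),
$$f_n(I(B_{\ell+1}))\ge19f_n(I(A_\ell))\ge17\,\mathbb P_{D_u}(h_n\in A_\ell).$$
Summing over $\ell<R$ gives $\mathbb P_{D_u}(h_n\in\bigcup_{\ell<R}A_\ell)\le1/17$. Taking $u=3\eta/4$ gives the same bound for the groups $B_\ell$.

Under $D_0$, the learner therefore outputs a member of a group with $\ell<R$ with probability at most $2(1/17+0.11)<1/2$. Every other hypothesis has excess error at least $a$. The regret exceeds $a/2=\varepsilon$, a contradiction. ∎

### A.6 Proof of Theorem 5

Put $a=12\varepsilon$. By the unconstrained bound, we may assume that $d$ exceeds a large constant and that $n\ge1$. We may also assume $na^2\le d^2$, since otherwise there is nothing to prove.

Restrict attention to $d$ shattered points, so that predictors become vectors $h\in\{\pm1\}^d$. For a marginal $p$ and a vector $\mu$ with $|\mu_i|<p_i$, let $D_{p,\mu}(i,y)=(p_i+y\mu_i)/2$. Then $\gamma(h)=\langle\mu,h\rangle$.

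Let $P_{p,\mu}$ be the law of $h_n$, and let $\pi$ be the law of $h_0$. Define the *rank*
$$r_\mu(h)=\pi\{h':\langle\mu,h'\rangle\ge\langle\mu,h\rangle\}.$$

**Claim 5.** *We have $P_{p,\mu}(h)\,r_\mu(h)\le\pi(h)$ and $P_{p,0}=\pi$.*

*Proof.* We show that
$$P_{p,\mu}(h)\pi(h')\le P_{p,\mu}(h')\pi(h)\quad\text{whenever }\langle\mu,h'\rangle\ge\langle\mu,h\rangle.$$
If all $2^d$ accuracies are distinct, apply (1) to small windows around the two accuracies and let $m\to\infty$. The general case follows by perturbing $\mu$, since $P_{p,\mu}(h)$ is a polynomial in $\mu$. Summing over $h'$ gives the first statement. At $\mu=0$ all ranks equal one, which gives the second. ∎

**A random instance.** Let $z\in\mathbb R^d$ be standard Gaussian, and let $\sigma$ be an independent uniform permutation of $\{1,\dots,d\}$. With $H=\sum_{i\le d}1/i$, set
$$\mu=\frac{az}{\|z\|_1},\qquad p_i=\frac{|z_i|}{2\|z\|_1}+\frac1{2H\sigma(i)},\qquad P=P_{p,\mu}.$$
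Then $|\mu_i|\le2ap_i\le p_i/4$ and $r_\mu=r_z$.

The best advantage is $a$, and it is attained in $\mathcal H$. By Markov's inequality, for every instance,
$$P\{h:\langle z,h\rangle\ge\|z\|_1/2\}\ge2/3.\tag{7}$$
For large $d$, the event $\|z\|_1<d/2$ has probability at most $1/10$. We bound the average of the left side of (7), after discarding three kinds of hypotheses.

**Overweight hypotheses.** Let $\Lambda=10e^{2na^2}$, and call $h$ *overweight* if $P(h)>\Lambda\pi(h)$. We have $\chi^2(D_{p,\mu}\|D_{p,0})=\sum_i\mu_i^2/p_i\le2a^2$. Claim 5 and data processing give $\sum_hP(h)^2/\pi(h)\le e^{2na^2}$. So overweight hypotheses have $P$-mass at most $1/10$.

Let $\psi(r)=\min\{\Lambda,1/r\}$. By Claim 5, every other hypothesis satisfies $P(h)\le\pi(h)\psi(r_z(h))$. For every vector $v$ we have $\pi\{h:r_v(h)\le t\}\le t$. Consequently,
$$\sum_h\pi(h)\psi(r_v(h))\le\int_0^1\psi=1+\ln\Lambda=:T\le2d^2+4.\tag{8}$$

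**Unstable hypotheses.** Let $u=1/(1000H\sqrt n)$. For uniform $\xi\in\{\pm1\}^d$, put $\delta_i=u\xi_i/\sigma(i)$ and $P_\xi=P_{p,\mu+\delta}$. This is well defined because $|\delta_i|\le p_i/500$. Moreover,
$$\chi^2(D_{p,\mu+\delta}\|D_{p,\mu})\le2\sum_i\delta_i^2/p_i\le4u^2H^2.$$
By (2), $P_\xi$ and $P$ are within $1/700$ in total variation.

Call $h$ *unstable* if $P_\xi(h)<P(h)/2$ for at least a $1/7$ fraction of the $\xi$. Such an $h$ has $\mathbb E_\xi(P(h)-P_\xi(h))^+\ge P(h)/14$. So unstable hypotheses have $P$-mass at most $1/50$.

**Irregular hypotheses.** Set
$$\ell=1+\ln(100T),\qquad b=\min\Big\{\frac14,\frac u{2a\ell}\Big\}.$$
The *competitors* of $h$ are the $h'$ with $\langle z-bh,h'-h\rangle\ge0$. They do not depend on $\sigma$, and their $\pi$-mass is $r_{z-bh}(h)$.

Let $\Delta$ be the set of coordinates where $h'$ and $h$ differ. Call $h'$ *exposed* if $h'=h$ or $\min_{i\in\Delta}\sigma(i)\le\ell d/|\Delta|$. Over $\sigma$, a fixed $h'\ne h$ fails to be exposed with probability at most
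$$(1-|\Delta|/d)^{\lfloor\ell d/|\Delta|\rfloor}\le e^{1-\ell}.$$

Call $h$ *irregular* if its exposed competitors carry less than half of its competitors' mass. For fixed $z$ and $h$, this has probability at most $2e^{1-\ell}$. By (8), irregular hypotheses that are not overweight have expected $P$-mass at most $2e^{1-\ell}T=1/50$.

**Claim 6.** *If $\|z\|_1\ge d/2$ and $h$ is not overweight, unstable or irregular, then*
$$P(h)\le32\,\pi(h)\,\psi(r_{z-bh}(h)).$$

*Proof.* Let $h'\ne h$ be an exposed competitor. Then $\langle z,h-h'\rangle\le2b|\Delta|$, so
$$\langle\mu,h-h'\rangle\le\frac{4ab|\Delta|}d\le\frac{2u|\Delta|}{\ell d}.$$
Consider $\langle\delta,h'-h\rangle=2\sum_{i\in\Delta}\delta_ih_i'$. With probability at least $1/4$ over $\xi$, the term of largest magnitude is positive and the remaining terms have a nonnegative sum. The whole expression is then at least $2u|\Delta|/(\ell d)$, so $\langle\mu+\delta,h'\rangle\ge\langle\mu+\delta,h\rangle$. This last inequality is trivial for $h'=h$.

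Thus the fraction of exposed competitor mass that ranks at least as high as $h$ under $\mu+\delta$ has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. For those $\xi$, we have $r_{\mu+\delta}(h)\ge r_{z-bh}(h)/16$.

Since $h$ is not unstable, one of these $\xi$ also has $P(h)\le2P_\xi(h)$. Claim 5 gives $P(h)\,r_{z-bh}(h)\le32\pi(h)$. Combine this with $P(h)\le\Lambda\pi(h)$. ∎

**The Gaussian shift.** When $\|z\|_1\ge d/2$, every hypothesis counted in (7) has $\langle z,h\rangle\ge d/4$. For such $z$, the Gaussian density $\varphi$ satisfies
$$\frac{\varphi(z)}{\varphi(z-bh)}=e^{-b\langle z,h\rangle+b^2d/2}\le e^{-bd/8}.$$
Substitute $v=z-bh$ separately for each $h$, and then apply (8):
$$\mathbb E_z\sum_h\pi(h)\,\psi(r_{z-bh}(h))\,\mathbb 1\big[\langle z,h\rangle\ge d/4\big]\le Te^{-bd/8}.$$
Averaging (7) over $z$ and $\sigma$ now gives
$$\frac23\le\frac1{10}+\frac1{10}+\frac1{50}+\frac1{50}+32Te^{-bd/8}.$$
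Hence $bd\le8\ln(80T)\le C\ln d$. For large $d$ this forces $b<1/4$, so
$$b=\frac1{2000\,a\,\ell H\sqrt n}.$$
Since $\ell,H\le C\ln d$, we conclude that $a\sqrt n\ge cd/\ln^3d$. ∎
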